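# When Is Iterative Bayesian Learning Optimal for Crowdsourced Regression?

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-valued answers from a crowd should be weighted according to the workers' noise variances, which must be inferred from the same answers. Ok, Oh, Jang, Shin and Yi proved that belief propagation does this with asymptotically optimal mean squared error under two hypotheses: the variance takes two values within a factor of two, and every worker answers sufficiently many tasks. We show that either hypothesis can be removed, but not both. For any $S$ equally likely variances, the algorithm is optimal once the product of the two degrees of the assignment graph exceeds a fixed polynomial in $S$. For two variances within a factor of two, it is optimal for all degrees. Finally, for an explicit family of priors, its error exceeds the optimum by an arbitrarily large factor.

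## 1 Introduction

A requester who buys numerical labels from a crowd usually assigns each task to several workers. If their noise levels were known, inverse-variance weighting would be the right way to combine the answers. Without gold-standard questions, however, a worker can be assessed only against other workers, whose reliability is also unknown. The Bayes estimator therefore couples all the answers in the system.

Ok et al. (2019) proposed a Bayesian iterative algorithm (BI), a form of belief propagation (BP), for this problem. They considered $n$ tasks, with $\ell$ workers per task and $r$ tasks per worker, assigned at random. Their main result (their Theorem 2) states that BI asymptotically attains the minimum mean squared error (MSE) if

- (i) the variances are uniform on two values with $\sigma^2_{\min}+\varepsilon\le\sigma^2_{\max}\le2\sigma^2_{\min}$, and
- (ii) $C_{\ell,\varepsilon}\le r\le\log\log n$, for a sufficiently large constant $C_{\ell,\varepsilon}$.

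Their experiments suggested that BI remains optimal without such assumptions. The question matters because (i) excludes spammers and (ii) excludes workers who answer only a few tasks.

**Contribution.** We prove three results.

1. Hypothesis (i) can be dropped (Theorem 1). For any $S$ equally likely variances, BI is optimal when $\ell r\ge CS^9\log^2S$, where $C$ is an absolute constant. The threshold does not depend on the gaps or ratios between the variances, or on the dimension. It allows $r=2$.
2. Under (i), the lower bound on $r$ can be dropped (Theorem 2). BI is then optimal for all $\ell$ and $r$, in every dimension.
3. The two hypotheses cannot be dropped together (Theorem 3). There are priors with $S$ levels, and degrees $\ell\approx S(\log S)^{1/4}$ and $r=2$, for which BI loses a factor of at least $(\log S)^{1/9}$.

The first two results come with finite-sample bounds that allow the degrees to grow polynomially in $n$.

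**Related work.** To our knowledge, the theorem of Ok et al. (2019) is the only previous exact optimality result for this model at bounded degrees. Their Theorem 1 allows several separated variances, but its gap to an oracle vanishes only as $r\to\infty$. Ben Shabat et al. (2022) improve weighted averages by shrinkage, without comparing to the Bayes risk. For classification in the model of Dawid and Skene (1979), Ok et al. (2016) proved that BP is optimal at large redundancy, and Schmidt and Zdeborová (2018) found regions of suboptimality in a dense limit. Montanari (2015) exhibited a gap between local and optimal algorithms for finding a hidden community.

Following Mossel et al. (2016) and Ok et al. (2019), we compare BP with an oracle that knows the boundary of a local tree. We measure the difference by Bhattacharyya coefficients, as in the degradation method of Abbe et al. (2021). Gu and Polyanskiy (2023) extended that method to Potts models by comparing Hessians of such potentials, and we use this idea too. Yu and Polyanskiy (2022) settled the symmetric Ising case for all parameters.

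These tree theorems concern symmetric pairwise channels, whereas a regression task couples $\ell$ workers through an asymmetric, unbounded likelihood. The main new work in our positive results is to bound the interaction between two workers on one task, uniformly in the variances and the dimension. The counterexample combines a $\chi^2$ recursion in the spirit of Janson and Mossel (2004) with the information inequality for posteriors (Zhang, 2006; Kruijer and van der Vaart, 2013).

## 2 Problem Formulation

### 2.1 Crowdsourced Regression Model

The assignment graph $G$ is uniform among simple bipartite graphs with $n$ tasks of degree $\ell$ and $n\ell/r$ workers of degree $r$. We assume $\ell,r\ge2$, since otherwise $G$ is a union of stars and BI is exact. Write $M_i$ for the workers of task $i$ and $N_u$ for the tasks of worker $u$. The answers are

$$A_{iu}=\mu_i+\sigma_uZ_{iu},\qquad \mu_i\sim\mathcal N(\nu_i,\tau^2I_d),\quad \sigma_u^2\sim\pi,\quad Z_{iu}\sim\mathcal N(0,I_d),$$

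where all the $\mu_i,\sigma_u^2,Z_{iu}$ are independent and $0<\tau<\infty$. The prior $\pi$ has finite support $\mathcal S\subset(0,\infty)$ of size $S\ge2$, and we put $\pi_*=\pi(\sigma^2_{\min})$. This is the model of Ok et al. (2019), who take $\pi$ uniform.

We write $|\cdot|$ for the Euclidean norm, $\phi_s$ for the density of $\mathcal N(0,sI_d)$, and $\mathrm{BC}(f,f')=\int\sqrt{ff'}$ for the Bhattacharyya coefficient. It is multiplicative over independent observations and cannot decrease when data are discarded. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 2.2 Optimal Estimator

The risk of an estimator is $\mathcal R(\hat\mu)=\frac1n\sum_i\mathbb E|\hat\mu_i-\mu_i|^2$, where the expectation includes $G$. It is minimized by

$$\hat\mu_i^*=\sum_{\sigma^2_{M_i}}\frac{\nu_i/\tau^2+\sum_{u\in M_i}A_{iu}/\sigma_u^2}{1/\tau^2+\sum_{u\in M_i}1/\sigma_u^2}\ \mathbb P[\sigma^2_{M_i}\mid A,G].\tag{1}$$

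Direct evaluation of this posterior requires a sum over the variances of all workers.

## 3 Iterative Bayesian Learning

### 3.1 The BI Algorithm

Let $\mathcal C_i(\sigma^2_{M_i})$ be the likelihood of the answers to task $i$, with $\mu_i$ integrated out. Starting from $m^0_{u\to i}=\pi$, BI computes

$$m^{k+1}_{i\to u}(\sigma_u^2)\propto\sum_{\sigma^2_{M_i\setminus u}}\mathcal C_i(\sigma^2_{M_i})\prod_{v\in M_i\setminus u}m^k_{v\to i}(\sigma_v^2),\qquad m^{k+1}_{u\to i}\propto\pi\prod_{j\in N_u\setminus i}m^{k+1}_{j\to u}.$$

The estimate $\hat\mu^{\mathrm{BI}(k)}$ is (1) with the posterior replaced by the distribution proportional to $\mathcal C_i\prod_{u\in M_i}m^k_{u\to i}$.

### 3.2 Performance Guarantee for Arbitrary Variances

**Theorem 1.** *There is an absolute constant $C$ such that, for every finitely supported prior $\pi$, all $d,\tau,\ell,r,n$ and every $k\ge1$,*

$$0\le\mathcal R(\hat\mu^{\mathrm{BI}(k)})-\mathcal R(\hat\mu^*)\le d\sigma^2_{\max}\Big(7S\lambda^{k-1}+\frac{6\ell(\ell r)^{2k+1}}{n}\Big)\tag{2}$$

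*holds with*

$$\lambda=\frac{CS}{\pi_*^8}\cdot\frac{\log^2(\ell r)}{\ell r}.$$

For a uniform prior, $\lambda\le1/2$ once $\ell r$ exceeds a constant multiple of $S^9\log^2S$. For fixed degrees the gap then vanishes with $k=\log\log n$. It is polynomially small in $n$ when $k$ is a small multiple of $\log n$. If the prior is fixed and $\ell r\to\infty$, two iterations suffice as long as $\ell(\ell r)^5=o(n)$. The proof is in Section 4.1.

### 3.3 Performance Guarantee for Arbitrary Degrees

The constant in Theorem 1 is large. Under hypothesis (i), a sharper computation covers every degree.

**Theorem 2.** *Let $\pi$ be uniform on two values with $\sigma^2_{\max}\le2\sigma^2_{\min}$. Then (2) holds with $\lambda=0.99$ for all $d,\tau,\ell,r,n$ and every $k\ge1$.*

In particular, the main theorem of Ok et al. (2019) is true with no lower bound on $r$. The proof is in Section 4.2.

### 3.4 Suboptimality in General

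**Theorem 3.** *Let $d=1$, $\tau=1$, $\nu_i=0$ and $r=2$. Let $S$ be sufficiently large and $L=\log S$. Suppose that $\pi$ is uniform on*

$$\mathcal S=\{1/(50L),\,1,\,2,\,\dots,\,S-1\}$$

*and that $SL^{1/4}\le\ell\le2SL^{1/4}$. Then, whenever $k\ge1$ and $n\ge4(2\ell)^{2k+1}$,*

$$\mathcal R(\hat\mu^*)\le C\,\frac{\sqrt{\log L}}{L^{3/8}},\qquad\mathcal R(\hat\mu^{\mathrm{BI}(k)})\ge\frac{c}{L^{1/4}\log^2L}.$$

*In particular, $\mathcal R(\hat\mu^{\mathrm{BI}(k)})\ge L^{1/9}\,\mathcal R(\hat\mu^*)$.*

Neither bound depends on $n$, so the gap persists in the large-system limit. It follows that any threshold on $\ell r$ of the kind in Theorem 1 must grow faster than linearly in $S$.

The mechanism is as follows. Each task has about $L^{1/4}$ very accurate workers, which is enough for a global search to locate most of the true positions. The other workers produce so many chance agreements that the accurate ones cannot be recognized locally. The lower bound holds for every estimator that sees only the answers within distance $2k+1$. The proof is in Section 4.3.

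## 4 Proofs of Theorems

The lemmas stated in this section are proved in Appendix A.

### 4.1 Proof of Theorem 1

We first work on a tree. A worker of height $0$ is a leaf. A worker of height $k\ge1$ has $r-1$ child tasks, each with $\ell-1$ child workers of height $k-1$. Let $p^k$ be the posterior law of the variance of a height-$k$ worker, given the answers to all tasks below her. Let $q^k$ be the posterior when the variances of the leaves are also revealed. Then $\mathbb E[q^k\mid p^k]=p^k$. For $s<t$ in $\mathcal S$, define

$$\delta_k(s,t)=\frac{\mathbb E\sqrt{p^k_sp^k_t}}{\sqrt{\pi_s\pi_t}}-\frac{\mathbb E\sqrt{q^k_sq^k_t}}{\sqrt{\pi_s\pi_t}}\in[0,1].\tag{3}$$

By Bayes' rule, each term is the Bhattacharyya coefficient between the laws of the corresponding data when the worker has variance $s$ and when she has variance $t$.

**Lemma 1.** *The neighborhood of radius $2k+1$ of a task contains a cycle with probability at most $2(\ell r)^{2k+1}/n$. If $\delta_k(s,t)\le\lambda^{k-1}$ for all $s<t$, then (2) holds.*

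Two properties of a single task, with true position $\mu$, control $\delta_k$. The first measures what the task reveals about one worker. Let $\zeta_{st}$ be the Bhattacharyya coefficient between the laws of its $\ell$ answers when that worker has variance $s$ or $t$ and the other variances are drawn from $\pi$.

The second measures the interaction between two workers, whose answers we call $x$ and $y$. Call the remaining $\ell-2$ workers *bystanders*. Their variances are drawn from $\pi$. Let $O$ consist of their answers, together with side information that is independent of everything else given their variances. For $s<t$ and $a<b$ in $\mathcal S$, put

$$f_{sa}(x,y)=\mathbb E[\phi_s(x-\mu)\phi_a(y-\mu)\mid O],\qquad U=\sqrt{f_{sa}f_{tb}},\qquad U'=\sqrt{f_{sb}f_{ta}},$$

$$\kappa(U,U')=\frac{(U-U')^2}{U+U'},\qquad K_{st,ab}=\sup\ \mathbb E\iint\kappa(U,U')\,dx\,dy,$$

where the supremum is over the side information. If $O$ determined $\mu$, we would have $U=U'$.

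**Lemma 2.** *We have $\delta_1(s,t)\le\zeta_{st}^{r-1}$ and*

$$\delta_{k+1}(s,t)\le3(r-1)(\ell-1)\,\zeta_{st}^{r-2}\sum_{a<b}\sqrt{\pi_a\pi_b}\,K_{st,ab}\,\delta_k(a,b).$$

*If $S=2$, the factor $3$ can be omitted.*

Define

$$\gamma_{st}=\frac{t-s}{t+s},\qquad\beta_{st}=-\log\mathrm{BC}(\phi_s,\phi_t)=-\frac d4\log(1-\gamma_{st}^2),\qquad H_{st}=\min\{\beta_{st},1\}.$$

**Lemma 3.** *There is an absolute constant $c_0>0$ such that $\zeta_{st}\le\exp(-c_0\pi_*^2H_{st})$.*

**Lemma 4.** *For every $z\ge1$,*

$$K_{st,ab}\le C\Big(\frac{z}{\pi_*^2\ell}\Big)^2(H_{st}+H_{ab})^2+Ce^{-z/2}.$$

Thus the information in a task is of first order in $H$, while the interaction is of second order. This is why no separation between the variances is needed.

Let $w_{st}=\exp(-c_0\pi_*^2(r-2)H_{st}/2)$, so that $\zeta_{st}^{r-2}\le w_{st}^2$. For $0\le H\le2$ and $r\ge2$, we have $H^2e^{-c_0\pi_*^2(r-2)H/2}\le C/(\pi_*^4r^2)$. Lemma 4 with $z=4\log(\ell r)$ therefore gives

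$$w_{st}w_{ab}K_{st,ab}\le\frac{C\log^2(\ell r)}{\pi_*^8(\ell r)^2}.$$

Also $\sum_{a<b}\sqrt{\pi_a\pi_b}\le S/2$. By Lemma 2 and induction on $k$, it follows that $\delta_k(s,t)\le\lambda^{k-1}w_{st}$, with $\lambda$ as in the theorem. Lemma 1 completes the proof. ∎

### 4.2 Proof of Theorem 2

Write $\mathcal S=\{s,t\}$, $\gamma=\gamma_{st}\le1/3$, $g=d\gamma^2$, $\zeta=\zeta_{st}$ and $K=K_{st,st}$. By Lemmas 1 and 2, it suffices to prove

$$(r-1)\zeta^{r-2}\cdot\frac{\ell-1}{2}K\le0.99.\tag{4}$$

The next two lemmas, both in the setting of Theorem 2, bound the two factors.

**Lemma 5.** *If $\ell=2$, then $(r-1)\zeta^{r-2}\le1.54(g+4.23)/g$. If $\ell\ge3$, then $(r-1)\zeta^{r-2}\le(g+\varrho)/g$, where $\varrho=0.2+1.54\,\ell^2/(\ell-1)^2$.*

**Lemma 6.** *If $\ell=2$, then $K\le1.285\,g/(g+4.23)$. If $\ell\ge3$, then*

$$\frac{\ell-1}{2}K\le g\Big(0.077e^{-g/8}+\frac{3q_1}{32}e^{-q_1g/2}+0.041e^{-0.096g}+\frac{9q_2}{128}e^{-g/4}\Big),$$

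*where $q_1=(\ell-1)(\ell-2)/\ell^2$ and $q_2=(\ell-1)(\ell+\frac14)/\ell^2$.*

For $\ell=2$, the left side of (4) is at most $0.77\cdot1.285<0.99$.

For $\ell\ge3$, we have $\varrho\le3.67$, $q_1\varrho\le1.74$, $q_2\le1$ and $q_2\varrho\le2.71$. Multiply the two bounds and apply the inequality $(x+a)e^{-bx}\le e^{ab-1}/b$ to each term, with $x=q_1g$ in the second term and $x=g$ in the others. The four terms are at most $0.36$, $0.17$, $0.23$ and $0.21$. Their sum is $0.97$, which proves (4). ∎

### 4.3 Proof of Theorem 3

Put $\varepsilon^2=1/(50L)$ and $\Lambda=\ell/S\in[L^{1/4},2L^{1/4}]$. Let $\varphi_s$ be the density of $\mathcal N(0,sI_2)$. The pairs of errors made by different workers are independent, with density

$$f=\frac{\varphi_{\varepsilon^2}+F}{S},\qquad F=\sum_{j=1}^{S-1}\varphi_j,\qquad\frac{L}{2\pi}\le F(0)\le\frac{L+1}{2\pi}.$$

**The optimal estimator.** Fix $G$. Let $P_\mu$ be the density of $A$ given $\mu$, and let $\bar P$ be the marginal density. Draw $\mu'$ from the posterior, independently of $\mu$ given $A$, and set $\Delta=\mu'-\mu$. Given $(\mu,\mu')$ weighted by the product of their priors, the joint density of $(\mu,\mu',A)$ is $P_\mu P_{\mu'}/\bar P$. Hence

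$$\mathbb E\,\frac{\bar P(A)}{\sqrt{P_\mu(A)P_{\mu'}(A)}\ \mathrm{BC}(P_\mu,P_{\mu'})}=1.$$

By Jensen's inequality, for large $S$,

$$\mathbb E[-\log\mathrm{BC}(P_\mu,P_{\mu'})]\le I(\mu;A)\le I(\mu;A\mid\sigma^2)\le\frac n2\log\big(1+\Lambda(51L+1)\big)\le n\log L.\tag{5}$$

Suppose $|\Delta_i|\ge3\varepsilon$, and consider a worker with tasks $i$ and $j$. Her pair of answers lies within distance $\varepsilon$ of $(\mu_i,\mu_j)$ with probability at least $(1-e^{-1/2})/S\ge0.36/S$ under $P_\mu$. Under $P_{\mu'}$ this probability is at most $(e^{-2}+\varepsilon^2(L+1))/(2S)\le0.09/S$. Her factor in $\mathrm{BC}(P_\mu,P_{\mu'})$ is therefore at most

$$1-\frac{(0.6-0.3)^2}{2S}\le1-\frac1{25S}.$$

Each worker has two tasks, so $-\log\mathrm{BC}(P_\mu,P_{\mu'})\ge\frac\Lambda{50}\#\{i:|\Delta_i|\ge3\varepsilon\}$. For a uniformly chosen task $i$, (5) now gives $\mathbb P(|\Delta_i|\ge3\varepsilon)\le50\log L/\Lambda$.

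Let $\bar A_i$ be the average answer to task $i$. Both $\mu_i-\bar A_i$ and $\mu_i'-\bar A_i$ have fourth moment at most $3/\Lambda^2$, so $\mathbb E\Delta_i^4\le48/\Lambda^2$. By Cauchy–Schwarz,

$$2\mathcal R(\hat\mu^*)=\mathbb E\Delta_i^2\le9\varepsilon^2+C\Lambda^{-3/2}\sqrt{\log L},$$

which proves the upper bound.

**The BI estimator.** By Lemma 1, the neighborhood used by BI is a tree with probability at least $1/2$. It suffices to bound the Bayes risk on that tree from below, and we may reveal more information in doing so. Give each leaf worker a second task, and reveal her answer to it. Let $h=L^{-1/8}/\log L$, and reveal for every task the cell $Q=[jh,(j+1)h)$ containing its true position.

For each task, let $\rho$ be the posterior density of its position given its cell and all the data below it. We claim that

$$\mathbb E\|\rho\|_2^2\le4/h.\tag{6}$$

Let $\rho_Q$ be the prior conditioned on $Q$. Then

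$$\mathbb E\|\rho_Q\|_2^2\le\sum_Q\sup_Q\phi_1\le\frac1h+2\phi_1(0)\le\frac2h,$$

which proves (6) at the leaves. The induction step uses the following estimate.

**Lemma 7.** *Let $\rho$ be a probability density supported on an interval of length $h$, and let $g_a(x,y)=\int f(x-a,y-w)\rho(w)\,dw$. If $|a-a'|\le h$, then*

$$\int\frac{(g_a-g_{a'})^2}{g_{a'}}\le\frac CS\Big(h^2\log L+\frac{\|\rho\|_2^2}{\sqrt L}\Big).$$

Let $P_a$ now denote the density of the data below a task whose position is $a$, and let $\bar P=\int P_a\rho_Q(a)\,da$. By convexity of $1/x$,

$$\mathbb E\big[\|\rho\|_2^2\mid Q\big]=\int\rho_Q(a)^2\Big(\int\frac{P_a^2}{\bar P}\Big)da\le\|\rho_Q\|_2^2\sup_{a,a'\in Q}\int\frac{P_a^2}{P_{a'}}.$$

The density $P_a$ is a product over at most $\ell$ child workers. For each of them, the cell of her other task and the data below that task have a law that does not depend on $a$. Given those data, her two answers have density $g_a$, formed with the posterior of the other task. Lemma 7 and the induction hypothesis give

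$$\mathbb E\|\rho\|_2^2\le\frac2h\exp\Big(C\Lambda h^2\log L+\frac{C\Lambda}{h\sqrt L}\Big).$$

The exponent is $O(1/\log L+L^{-1/8}\log L)$, so (6) follows for large $S$.

By Chebyshev's inequality, a density $\rho$ puts mass at least $3/4$ on an interval of length $4\sqrt{\mathrm{Var}\,\rho}$. Cauchy–Schwarz then gives $\mathrm{Var}\,\rho\ge(8\|\rho\|_2^2)^{-2}$. By (6) and Jensen's inequality, the Bayes risk at the root is at least $h^2/1024$. This proves the lower bound. ∎

## 5 Conclusion

For every finitely supported prior, BI is optimal for all but finitely many degree pairs, and the exceptional pairs are bounded in terms of $S$ and $\pi_*$ alone. There are no exceptions in the two-level regime of Ok et al. (2019), but exceptions do occur for other priors.

Several questions remain open. For uniform priors, the correct threshold on $\ell r$ lies between order $S(\log S)^{1/4}$ and order $S^9\log^2S$. We do not know whether Theorem 2 extends to ratios larger than two, or whether BI can fail when $rd\ge3$. Theorem 3 concerns iterations within the tree-like radius, and it does not exclude an efficient nonlocal algorithm.

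## A Proofs of Lemmas

### A.1 A Comparison Principle

Let $\Phi$ be continuous on the probability simplex over $\mathcal S$ and twice differentiable in its interior. Differentiate along a line with direction $\dot p$, and write $\xi_a=\dot p_a/p_a$. Suppose that, at all interior points and in all directions,

$$-\ddot\Phi\le\frac14\sum_{a<b}W_{ab}\sqrt{p_ap_b}\,(\xi_a-\xi_b)^2\tag{7}$$

for some constants $W_{ab}$. The second derivative of $\sqrt{p_ap_b}$ is $-\frac14\sqrt{p_ap_b}(\xi_a-\xi_b)^2$, so $\Phi-\sum_{a<b}W_{ab}\sqrt{p_ap_b}$ is convex. Jensen's inequality gives

$$\mathbb E\Phi(p^k)-\mathbb E\Phi(q^k)\le\sum_{a<b}W_{ab}\sqrt{\pi_a\pi_b}\,\delta_k(a,b).\tag{8}$$

Below, $\Phi$ is an integral involving mixtures $F=\sum_ap_af_a$. Differentiation under the integral is justified by $|\dot F/F|\le\max_a|\xi_a|$.

### A.2 Proof of Lemma 1

**Cycles.** This is a standard estimate (compare Karger et al., 2014). We may assume $n\ge2(\ell r)^{2k+1}$. Condition on $G$ containing an edge set $E_0$ with $|E_0|\le\ell(\ell r)^k$, and let $(i,u)\notin E_0$.

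If $(i,u)$ is present, choose an edge $(j,v)\notin E_0$ with $j\notin N_u$ and $v\notin M_i$, and replace these two edges by $(i,v)$ and $(j,u)$. There are at least $n\ell-|E_0|-2\ell r\ge n\ell/2$ choices, and each resulting graph arises in at most $\ell r$ ways. So $(i,u)$ is present with conditional probability at most $2r/n$.

Now expose the neighborhood in breadth-first order. Apart from the root, at most $(\ell r)^k$ vertices are explored, and each can close a cycle with at most $\ell(\ell r)^k$ discovered vertices. A union bound proves the first claim.

On any graph, BI outputs a convex combination of $\nu_i$ and the answers $A_{iu}$, with weight at most $\sigma^2_{\max}/(\sigma^2_{\max}+\tau^2)$ on $\nu_i$. Its MSE is thus at most $(\frac12+2\ell)d\sigma^2_{\max}\le3\ell d\sigma^2_{\max}$. This accounts for the second term of (2).

**Trees.** Let $\Phi(p_1,\dots,p_\ell)$ be the Bayes risk for a single task whose workers have independent variances with laws $p_1,\dots,p_\ell$. If the neighborhood is a tree, BI computes the posterior mean given the answers in it. Its MSE is then $\mathbb E\Phi(p^k_1,\dots,p^k_\ell)$, where the pairs $(p^k_u,q^k_u)$ are independent.

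Given the leaf variances, the answers outside the tree are independent of everything inside it. An oracle that knows these variances and all of $A$ therefore has MSE $\mathbb E\Phi(q^k_1,\dots,q^k_\ell)$, and $\hat\mu_i^*$ can do no better.

Fix all arguments of $\Phi$ but one. Let $f_a$ be the density of the answers, and $m_a$ the posterior mean, when the remaining worker has variance $a$. Put $F=\sum_ap_af_a$ and $P_a=p_af_a/F$. Since $\Phi=\mathbb E|\mu|^2-\int|\sum_ap_af_am_a|^2/F$,

$$-\ddot\Phi=2\int F\Big|\sum_{a<b}P_aP_b(\xi_a-\xi_b)(m_a-m_b)\Big|^2.$$

We have $\sum_{a<b}P_aP_b\le\frac12$ and $FP_aP_b\le\frac12\sqrt{p_ap_bf_af_b}$. By Cauchy–Schwarz, (7) holds with $W_{ab}=2\int\sqrt{f_af_b}\,|m_a-m_b|^2$. If $\bar A$ is the average answer, then

$$\int\sqrt{f_af_b}\,|m_a-\bar A|^2\le\Big(\int f_a|m_a-\bar A|^4\Big)^{1/2}\le\big(\mathbb E_a|\mu-\bar A|^4\big)^{1/2}\le\frac{\sqrt3\,d\sigma^2_{\max}}{\ell}.$$

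Hence $W_{ab}\le14d\sigma^2_{\max}/\ell$. Apply (8) to the $\ell$ arguments in turn, and use $\sum_{a<b}\sqrt{\pi_a\pi_b}\le S/2$. This gives the first term of (2). ∎

### A.3 Proof of Lemma 2

Let $F_s$ be the density of the answers to one task when the parent worker has variance $s$ and the children have variance laws $p_1,\dots,p_{\ell-1}$. Put $\Phi=\int\sqrt{F_sF_t}$.

The $r-1$ branches below a worker are independent given her variance. At height $k+1$, the two terms in (3) are therefore $(\mathbb E\Phi(p^k_1,\dots))^{r-1}$ and $(\mathbb E\Phi(q^k_1,\dots))^{r-1}$. Discarding data shows that $\mathbb E\Phi(q_1^k,\dots)\le\mathbb E\Phi(p_1^k,\dots)\le\zeta_{st}$. This proves the bound on $\delta_1$, and it gives

$$\delta_{k+1}(s,t)\le(r-1)\zeta_{st}^{r-2}\big(\mathbb E\Phi(p^k_1,\dots)-\mathbb E\Phi(q^k_1,\dots)\big).$$

Replace the arguments one at a time. The data below the other children serve as side information on the bystanders. Given that information, $F_s=\sum_ap_af_{sa}$ is a density with respect to the law of the bystanders' answers times $dx\,dy$. Integrating against this measure,

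$$-\ddot\Phi=\frac14\int\frac{(\dot F_sF_t-\dot F_tF_s)^2}{(F_sF_t)^{3/2}},\qquad\dot F_sF_t-\dot F_tF_s=\sum_{a<b}p_ap_b(\xi_a-\xi_b)(U_{ab}^2-U_{ab}'^2),$$

where the subscripts record the dependence of $U,U'$ on $a,b$. Let $V_{ab}=\sqrt{p_ap_b}\,(U_{ab}+U'_{ab})$. By Cauchy–Schwarz,

$$(\dot F_sF_t-\dot F_tF_s)^2\le\Big(\sum_{a<b}V_{ab}^3\Big)\sum_{a<b}\sqrt{p_ap_b}\,(\xi_a-\xi_b)^2\kappa(U_{ab},U'_{ab}).$$

Since $\sum_{a<b}V_{ab}^2\le2F_sF_t$, we have $\sum_{a<b}V_{ab}^3\le3(F_sF_t)^{3/2}$. If $S=2$, there is a single term, and Cauchy–Schwarz gives $V_{ab}^2\le F_sF_t$.

Thus (7) holds with $W_{ab}=3\int\kappa(U_{ab},U'_{ab})$, and without the factor $3$ if $S=2$. Apply (8), average over the side information, and sum over the $\ell-1$ children. ∎

### A.4 Proof of Lemma 3

Let $u$ be the worker under test and $v$ another worker on task $i$. Put $s'=s+\sigma^2_{\min}$ and $t'=t+\sigma^2_{\min}$. For every value of $\sigma_v^2$, the event $|A_{iu}-A_{iv}|^2\le dt'$ is at least as likely under $\sigma_u^2=s$ as under $\sigma_u^2=t$. Keeping only the contribution of $\sigma_v^2=\sigma^2_{\min}$, we see that the total variation distance between the two laws satisfies

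$$\mathrm{TV}\ge\pi_*\,\mathbb P(d<\chi_d^2\le dt'/s').$$

By Stirling's formula, the $\chi_d^2$ density is at least $c/\sqrt d$ on $[d,d+\sqrt d]$. Moreover, $t'/s'-1\ge(t-s)/(2s)$ and $\beta_{st}\le d(t-s)^2/(16st)$. Hence $\mathrm{TV}\ge c\pi_*\sqrt{H_{st}}$. The lemma follows from $\zeta_{st}\le\sqrt{1-\mathrm{TV}^2}$. ∎

### A.5 Proof of Lemma 4

Write $\gamma=\gamma_{st}$, $\gamma'=\gamma_{ab}$ and $\beta=\beta_{st}+\beta_{ab}$. Then $d(\gamma^2+\gamma'^2)\le4\beta$ and $\min\{\beta,1\}\le H_{st}+H_{ab}$. Let $h=2st/(s+t)$ and $h'=2ab/(a+b)$. Both are at least $\sigma^2_{\min}$.

**Step 1: reduction to estimation.** Let $\mathcal E$ be an event determined by $(\mu,O)$. Define $U_{\mathcal E}$ and $U'_{\mathcal E}$ by inserting $\mathbf 1_{\mathcal E}$ in the definition of each $f_{sa}$. Both partial derivatives of $\kappa$ are at most $1$. Subadditivity of the square root and Cauchy–Schwarz give $\mathbb E\int(U-U_{\mathcal E})\le2\sqrt{\mathbb P(\mathcal E^c)}$, and likewise for $U'$. Thus, with $\kappa(0,0)=0$,

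$$\mathbb E\int\kappa(U,U')\le\mathbb E\int\kappa(U_{\mathcal E},U'_{\mathcal E})+4\sqrt{\mathbb P(\mathcal E^c)}.\tag{9}$$

Put $X=\gamma|x-\mu|^2/(2h)$, $Y=\gamma'|y-\mu|^2/(2h')$ and

$$\Psi=\sqrt{\phi_s\phi_t}(x-\mu)\,\sqrt{\phi_a\phi_b}(y-\mu)=e^{-\beta}\phi_h(x-\mu)\phi_{h'}(y-\mu).$$

Let $U_0=\mathbb E[\mathbf 1_{\mathcal E}\Psi\mid O]$. Where $U_0>0$, write $\langle\cdot\rangle=\mathbb E[\mathbf 1_{\mathcal E}\Psi\,\cdot\mid O]/U_0$. Then

$$U_{\mathcal E}=U_0\sqrt{\langle e^{X+Y}\rangle\langle e^{-X-Y}\rangle},\qquad U'_{\mathcal E}=U_0\sqrt{\langle e^{X-Y}\rangle\langle e^{Y-X}\rangle}.$$

Let $W_\pm$ be $X\pm Y$ minus any function of $(x,y,O)$. Such a shift leaves the last two expressions unchanged, so

$$U_0\le U_{\mathcal E}\le U_0\langle\cosh W_+\rangle,\qquad U_0\le U'_{\mathcal E}\le U_0\langle\cosh W_-\rangle.\tag{10}$$

It follows that $\kappa(U_{\mathcal E},U'_{\mathcal E})\le[(U_{\mathcal E}-U_0)^2+(U'_{\mathcal E}-U_0)^2]/(2U_0)$. By Jensen's inequality,

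$$\mathbb E\int\kappa(U_{\mathcal E},U'_{\mathcal E})\le\frac{e^{-\beta}}2\sum_\pm\tilde{\mathbb E}\big[\mathbf 1_{\mathcal E}(\cosh W_\pm-1)^2\big].\tag{11}$$

Under $\tilde{\mathbb E}$, we have $x=\mu+\sqrt hZ$ and $y=\mu+\sqrt{h'}Z'$, where $Z,Z'$ are independent standard Gaussian vectors, independent of $(\mu,O)$. Comparing power series also gives

$$(\cosh w-1)^2\le8\omega^4\cosh(w/\omega)\qquad(0<\omega\le\tfrac12).\tag{12}$$

**Step 2: few bystanders.** We first show that $K_{st,ab}\le C\min\{\beta,1\}^2$ for every $\ell$. Since $K_{st,ab}\le2$, we may assume $\beta\le1/64$. Take $\mathcal E$ to be the whole space and

$$W_\pm=\tfrac\gamma2(|Z|^2-d)\pm\tfrac{\gamma'}2(|Z'|^2-d),\qquad\omega=4\sqrt\beta.$$

The bound $\mathbb Ee^{\theta(\chi_d^2-d)}\le e^{2d\theta^2}$, valid for $|\theta|\le1/4$, gives $\tilde{\mathbb E}\cosh(W_\pm/\omega)\le e^{1/8}$. The claim follows from (11) and (12).

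This proves the lemma unless $\varepsilon:=1600z/(\pi_*^2\ell)<1/20$, which we now assume.

**Step 3: two robust estimates of $\mu$.** Take two disjoint groups of $m=\lfloor(\ell-2)/2\rfloor\ge\ell/4$ bystanders, and let $R=2\sqrt{d\sigma^2_{\min}}$. We use the loss of Huber (1964), which equals $|w|^2/2$ for $|w|\le2R$ and $2R|w|-2R^2$ otherwise. For $j=1,2$, let $\hat\mu_j$ minimize the total loss of the residuals in group $j$.

At $\mu$, the gradient of this objective is a sum of $m$ independent centered vectors of norm at most $2R$. By McDiarmid's inequality, its norm is at most $5R\sqrt{mz}$, except with probability $e^{-z}$. Each answer lies within $R$ of $\mu$ with probability at least $3\pi_*/4$. By Hoeffding's inequality, at least $\pi_*m/2$ answers do so, except with probability $e^{-m\pi_*^2/8}\le e^{-z}$.

Let $\mathcal E$ be the event that both statements hold in both groups, so $\mathbb P(\mathcal E^c)\le4e^{-z}$. On $\mathcal E$, each objective is convex everywhere and $(\pi_*m/2)$-strongly convex within distance $R$ of $\mu$. Since $10R\sqrt z/(\pi_*\sqrt m)<R$, its minimizer is unique, and $e_j=\hat\mu_j-\mu$ satisfies

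$$|e_j|^2\le\frac{100R^2z}{\pi_*^2m}\le\varepsilon d\sigma^2_{\min}.$$

Given $\mathcal E$, the errors $e_1,e_2$ are independent, and each has an orthogonally invariant law.

**Step 4: many bystanders.** Estimate $|x-\mu|^2$ by $(x-\hat\mu_1)\cdot(x-\hat\mu_2)$, and similarly for $y$. Using two independent estimates avoids a bias that grows with $d$. We obtain

$$W_\pm=\frac12\Big(\frac{\gamma Z}{\sqrt h}\pm\frac{\gamma'Z'}{\sqrt{h'}}\Big)\cdot(e_1+e_2)-\frac12\Big(\frac\gamma h\pm\frac{\gamma'}{h'}\Big)e_1\cdot e_2.$$

Condition on $\mathcal E$. Given $e_1,e_2$, the first term is centered Gaussian with variance at most $4\varepsilon\beta$. A coordinate of a uniform unit vector in $\mathbb R^d$ is sub-Gaussian with variance proxy $1/d$. So the second term is sub-Gaussian with variance proxy at most $2\varepsilon^2\beta$.

Hence $\tilde{\mathbb E}[\mathbf 1_{\mathcal E}e^{\theta W_\pm}]\le e^{\theta^2V/2}$ for all real $\theta$, where $V=5\varepsilon\beta\le\beta/4$. By (12) with $\omega=\min\{\sqrt V,1/2\}$, the right side of (11) is at most

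$$8e^{-\beta}V^2e^{1/2+2V}\le C\varepsilon^2\beta^2e^{-\beta/2}\le C\varepsilon^2\min\{\beta,1\}^2.$$

Together with (9), this proves the lemma. ∎

### A.6 Proof of Lemma 5

Rescale so that $\sigma_v^2=1+\gamma\epsilon_v$, with independent uniform signs $\epsilon_v$. Let $m=\ell-1$, and let $Q$ be the squared distance from the answer of $u$ to the average of the other answers. Then $Q$ equals $\sigma_u^2+m^{-2}\sum_{v\ne u}\sigma_v^2$ times an independent $\chi_d^2$ variable. Therefore

$$\mathrm{Cov}(\epsilon_u,Q)=d\gamma,\qquad\mathrm{Var}\,Q=d(d+2)\gamma^2(1+m^{-3})+2d\ell^2/m^2.$$

Let $X$ be the posterior mean of $\epsilon_u$ given the answers. Then $\zeta=\mathbb E\sqrt{1-X^2}$, so $1-\zeta^2\ge\mathbb EX^2\ge\mathrm{Cov}(\epsilon_u,Q)^2/\mathrm{Var}\,Q$. Since $1/d\le1/(9g)$,

$$\frac1{1-\zeta^2}\le\Big(1+\frac2{9g}\Big)(1+m^{-3})+\frac{2\ell^2}{m^2g}.\tag{13}$$

For $j\ge1$, the maximum of $(j+1)\zeta^j(1-\zeta^2)$ over $[0,1]$ is $\frac{2(j+1)}{j+2}(\frac j{j+2})^{j/2}$. Its logarithmic derivative in $j$ is $\frac1{j+1}-\operatorname{artanh}\frac1{j+1}<0$, and its value at $j=1$ is below $0.77$. Thus

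$$(r-1)\zeta^{r-2}\le\max\{1,\ 0.77/(1-\zeta^2)\}.$$

Substituting (13) gives both claims. ∎

### A.7 Proof of Lemma 6

Rescale so that $1/s=1+\gamma$ and $1/t=1-\gamma$. Then $h=h'=1$ in Section A.5, and the mean variance is $\bar s=1/(1-\gamma^2)\le9/8$. There are $m=\ell-2$ bystanders. Bystander $j$ has answer $A_j$, precision $w_j=1-\gamma\epsilon_j$ and variance $\bar s(1+\gamma\epsilon_j)$, where the $\epsilon_j$ are independent uniform signs. Let $\Sigma=\sum_j\epsilon_j$, and define

$$B=(1-\gamma^2)^{d/4}\le e^{-g/4},\qquad\alpha(\theta)=\Big(\frac{1-\gamma^2}{1-\theta\gamma^2}\Big)^{d/2}.$$

On $[0,1]$, we have $\alpha(\theta)\le e^{-g(1-\theta)/2}$ and $0\le(\log\alpha)'\le9g/16$.

**Step 1: bystanders with known variances.** Let $U_\epsilon,U'_\epsilon$ denote $U,U'$ when $\epsilon$ is added to $O$. The posterior of $\mu$ is then Gaussian with precision $P=\tau^{-2}+\sum_jw_j$. Put $\theta=2/(P+2)$.

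If the two distinguished workers have precisions $v=(v_1,v_2)^\top$, then each coordinate pair of $(x,y)$ has precision matrix $\mathrm{diag}(v)-vv^\top/(P+v_1+v_2)$. Averaging these matrices shows that $U_\epsilon$ and $U'_\epsilon$ are multiples of Gaussian densities with a common mean. Their parameters are as follows, where $e^{-\eta}=(1-\theta^2\gamma^2)^{d/4}$.

| | Total mass | Precision of $(x+y)/\sqrt2$ | Precision of $(x-y)/\sqrt2$ |
|---|---|---|---|
| $U'_\epsilon$ | $\alpha(\theta)$ | $1-\theta$ | $1-\theta\gamma^2$ |
| $U_\epsilon$ | $\alpha(\theta)e^{-\eta}$ | $(1-\theta)\frac{1-\theta\gamma^2}{1-\theta^2\gamma^2}$ | $1$ |

Since $\gamma^2\le1/9$, we have $\eta\le0.266\,\theta^2g$. We use the pointwise inequality

$$\kappa(U,U')=U'-3U+\frac{4U^2}{U+U'}\le U'-3U+2U^{3/2}U'^{-1/2}.$$

In each of the $2d$ coordinates, the precision of $U'_\epsilon$ is $1-z$ times that of $U_\epsilon$, with $|z|\le\theta\gamma^2$. For the normalized densities, such a coordinate contributes to $\int U^{3/2}U'^{-1/2}$ the factor

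$$(1-\tfrac34z^2-\tfrac14z^3)^{-1/4}\le(1-\theta^2\gamma^4)^{-1/4}\le(1-\theta^2\gamma^2)^{-\gamma^2/4}.$$

The product of these factors is at most $e^{2\gamma^2\eta}\le e^{\eta/4}$. Therefore

$$\int\kappa(U_\epsilon,U'_\epsilon)\le\alpha(\theta)\psi(\eta),\qquad\psi(\eta)=1-3e^{-\eta}+2e^{-5\eta/4}.\tag{14}$$

The function $\psi$ is less than $1$ and is concave for $\eta\ge4\log(25/24)$. Its largest slope is $0.6\cdot0.96^4<0.51$, so $\psi(\eta)\le0.51\eta$.

**Step 2: the case $\ell=2$.** There are no bystanders, so $K\le\psi(\eta)$ with $\eta\le0.266g$. It suffices to show that

$$\psi(\eta)\le\frac{1.285\,\eta}{\eta+1.13}.$$

For $\eta\le1.3$, this follows from $\psi(\eta)\le0.51\eta$. For $\eta\ge4$, the right side exceeds $1$. Between these values, the right side is concave and exceeds $0.68$, $0.88$ and $1$ at $\eta=1.3$, $2.5$ and $4$.

The tangent to $\psi$ at $2$ is below $0.62$ at $1.3$ and below $0.86$ at $2.5$. The tangent at $3$ is below $0.86$ at $2.5$ and below $0.99$ at $4$. Since $\psi$ lies under both tangents on $[1.3,4]$, the inequality follows.

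**Step 3: decomposition for $\ell\ge3$.** By Cauchy–Schwarz, $U\ge\mathbb E[U_\epsilon\mid O]$ and $U'\ge\mathbb E[U'_\epsilon\mid O]$. The function $\kappa$ is convex, and its partial derivatives are at most $1$. Hence

$$\mathbb E\int\kappa(U,U')\le\mathbb E\int\kappa(U_\epsilon,U'_\epsilon)+\mathbb E\int(U'-U'_\epsilon)+\mathbb E\int(U-U_\epsilon).\tag{15}$$

Since $w_j\ge2/3$, we have $\theta\le3/(\ell+1)\le3/4$ and $(\ell-1)\theta^2\le9/8$. By (14), the first term on the right of (15), multiplied by $(\ell-1)/2$, is at most

$$\tfrac9{16}\cdot0.51\cdot0.266\,ge^{-g/8}\le0.077\,ge^{-g/8}.$$

This is the first term in the lemma.

**Step 4: the second term of (15).** Let $T=\tau^{-2}+\ell$ and $\hat\mu=(\tau^{-2}\nu+x+y+\sum_jA_j)/T$. In (10), take $\mathcal E$ to be the whole space and $W_-=\gamma(x-y)\cdot(\hat\mu-\mu)$.

Under $\tilde{\mathbb E}$ and given $\epsilon$, the vectors $x-y$ and $\hat\mu-\mu$ are independent centered Gaussians. Their coordinate variances are $2$ and $\vartheta/2$, where

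$$\vartheta=\frac2T+\frac2{T^2}\sum_j\Big(\frac1{w_j}-1\Big)\le\frac2\ell+\frac m{\ell^2}=1-q_1.$$

It follows that $\mathbb E\int U'\le B^2\,\mathbb E(1-\gamma^2\vartheta)^{-d/2}=\mathbb E\alpha(\vartheta)$. By convexity, $\theta\ge2/T-2T^{-2}\sum_j(w_j-1)$, and so

$$\vartheta-\theta\le\frac2{T^2}\sum_j\frac{\gamma^2}{w_j}\le\frac m{3\ell^2}.$$

Consequently,

$$\frac{\ell-1}2\,\mathbb E[\alpha(\vartheta)-\alpha(\theta)]\le\frac{\ell-1}2\cdot\frac{9g}{16}\cdot\frac m{3\ell^2}\,e^{-q_1g/2}=\frac{3q_1}{32}\,ge^{-q_1g/2}.$$

This is the second term in the lemma.

**Step 5: the third term of (15).** Treating $x-y$ and $x+y$ separately gives

$$\int U_\epsilon=J(P),\qquad J(P):=B\Big(1-\gamma^2\Big(\frac{\bar sP}{\bar sP+2}\Big)^2\Big)^{d/4}.$$

Let $P_*=\tau^{-2}+m/\bar s$ and $N=\bar sP_*\ge m$. We compare both $\mathbb E\int U$ and $\mathbb EJ(P)$ with $J(P_*)$.

The quantity $\mathbb E\int U$ is the Bhattacharyya coefficient between the laws of $(x,y,O)$ when both distinguished workers have variance $s$ and when both have variance $t$. Keep only $x-y$ and $D=x+y-2\tilde\mu$, where $\tilde\mu=(\tau^{-2}\nu+\sum_jA_j/\bar s)/P_*$. These two statistics are independent, and $x-y$ contributes the factor $B$.

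After a deterministic rescaling, $D$ given $\epsilon$ is centered Gaussian with coordinate variance $1\mp\gamma_*+\xi$ under the two hypotheses, where

$$\gamma_*=\frac{\gamma N}{N+2},\qquad\xi=\frac{2\gamma\Sigma}{N(N+2)}.$$

For any positive statistic $\Gamma$, Cauchy–Schwarz gives $\mathrm{BC}\le(\mathbb E_s\Gamma\cdot\mathbb E_t\Gamma^{-1})^{1/2}$. Choosing $\Gamma=\exp\big(\gamma_*|D|^2/(2(1-\gamma_*^2))\big)$ yields

$$\mathbb E\int U\le J(P_*)\sqrt{M_+M_-},\qquad M_\pm=\mathbb E\Big(1\pm\frac{\gamma_*\xi}{1\pm\gamma_*}\Big)^{-d/2}.$$

Since $(\ell-2)/(\ell(\ell+1))\le1/10$ for integers $\ell\ge3$,

$$\frac{\gamma_*|\xi|}{1-\gamma_*}=\frac{2\gamma^2|\Sigma|}{(N+2)((1-\gamma)N+2)}\le\frac{3\gamma^2|\Sigma|}{\ell(\ell+1)}\le0.3\gamma^2\frac{|\Sigma|}m.$$

The even part of $(1-z)^{-d/2}$ is $\Omega(z)=(1-z^2)^{-d/4}\cosh(\frac d2\operatorname{artanh}z)$, and its Taylor coefficients are nonnegative. The variable $\Sigma$ is symmetric, with $|\Sigma|\le m$ and $\mathbb E\Sigma^2=m$. Therefore

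$$M_\pm-1\le\frac{\Omega(0.3\gamma^2)-1}m\le\frac{e^{0.003g}\cosh(0.151g)-1}m.$$

Now use $\ell-1\le2m$, $J\le e^{-g/4}$ and $(1-e^{-z})^2\le z/2$. We obtain

$$\frac{\ell-1}2\Big(\mathbb E\int U-J(P_*)\Big)\le\tfrac12e^{-0.096g}(1-e^{-0.151g})^2+0.003\,ge^{-0.247g}\le0.041\,ge^{-0.096g}.$$

This is the third term in the lemma.

Finally, $J$ is decreasing, and $-(\log J)'\le\frac{9g}{16}\cdot\frac{2\bar s}{\ell^2}\le\frac{81g}{64\ell^2}$ on $[P_*,\infty)$. Since $P-P_*=m\gamma^2-\gamma\Sigma$,

$$\mathbb E(P-P_*)_+\le\tfrac12\Big(m\gamma^2+\sqrt{m^2\gamma^4+m\gamma^2}\Big)\le m\gamma^2+\tfrac14\le\frac{\ell+1/4}9.$$

Hence

$$\frac{\ell-1}2\big(J(P_*)-\mathbb EJ(P)\big)\le\frac{9q_2}{128}\,ge^{-g/4},$$

which is the fourth term. None of the four bounds depends on the side information, so (15) proves the lemma. ∎

### A.8 Proof of Lemma 7

Write $Sg_a=D_a+E_a$, where $D_a$ comes from $F$ and $E_a$ comes from $\varphi_{\varepsilon^2}$. Then

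$$S\int\frac{(g_a-g_{a'})^2}{g_{a'}}\le2\int\frac{(D_a-D_{a'})^2}{D_{a'}}+2\int\frac{E_a^2+E_{a'}^2}{D_{a'}}.\tag{16}$$

**The first integral on the right.** By joint convexity of $(p,q)\mapsto p^2/q$, it is at most

$$\int_{\mathbb R^2}\frac{(F(z-v)-F(z))^2}{F(z)}\,dz,\qquad v=(a-a',0),\quad|v|\le h\le1.$$

Since $j^{-2}e^{-|z|^2/(2j)}\le C(j+|z|^2)^{-2}$, we have $|\nabla F(z)|\le C/(1+|z|)$. On the region $1+|z|^2\le S/2$, the terms with $j>|z|^2$ give $F(z)\ge c\log(S/(1+|z|^2))$. This region therefore contributes at most

$$Ch^2\int_1^{S/2}\frac{dw}{w\log(S/w)}\le Ch^2\log L.$$

Outside this region, $|z|^2\ge S/4$, and we bound the integrand by $\sum_j(\varphi_j(z-v)-\varphi_j(z))^2/\varphi_j(z)$. Under $\varphi_j$, the fourth moment of $\varphi_j(z-v)/\varphi_j(z)-1$ is at most $Ch^4/j^2$. The event $|z|^2\ge S/4$ has probability $e^{-S/(8j)}$. By Cauchy–Schwarz, the contribution is at most

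$$Ch^2\sum_{j<S}j^{-1}e^{-S/(16j)}\le Ch^2.$$

**The second integral on the right.** We have $F(z)\ge\frac L{2\pi}e^{-|z|^2/2}$. For $b\in\{a,a'\}$ and every $w$ in the support of $\rho$, it follows that

$$D_{a'}(x,y)\ge cL\exp\big(-(x-b)^2-(y-w)^2\big).$$

Also $\phi_{\varepsilon^2}(x)e^{x^2/2}\le\sqrt2\,\phi_{2\varepsilon^2}(x)$, because $\varepsilon^2\le1/2$. Hence

$$\frac{E_b(x,y)}{\sqrt{D_{a'}(x,y)}}\le\frac C{\sqrt L}\,\phi_{2\varepsilon^2}(x-b)\,(\phi_{2\varepsilon^2}*\rho)(y).$$

By Young's convolution inequality,

$$\int\frac{E_b^2}{D_{a'}}\le\frac{C\|\rho\|_2^2}{L\varepsilon}\le\frac{C\|\rho\|_2^2}{\sqrt L}.$$

Substituting these bounds in (16) proves the lemma. ∎
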